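# Optimal factorisations for slice sampler Markov chains

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how quickly a slice sampler with $k$ auxiliary variables can converge when its factors are chosen as well as possible. We determine the optimal relaxation time up to a term of lower order, uniformly over all target densities in all dimensions. It follows that $k$ auxiliary variables can always accelerate a slow simple slice sampler by a factor of nearly $k$, and that for log-concave targets this is asymptotically best possible. We also identify the densities which admit a geometrically ergodic sampler with $k$ auxiliary variables, and show that for each $k$ some density needs exactly that many.

## 1. Introduction.

This paper concerns the choice of factors in the *product slice sampler*. To run this algorithm, one writes the target density as $\pi=f_0f_1\cdots f_k$, and attaches an auxiliary variable to each of $f_1,\ldots,f_k$. The case $k=1$ is the *simple slice sampler*. For $k\ge2$ the same target has many factorisations, and we shall find out how good the best of them is.

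The construction is due to Edwards and Sokal (1988), who abstracted it from the algorithm of Swendsen and Wang (1987). Damien, Wakefield and Walker (1999) applied it to many Bayesian models. Roberts and Rosenthal (1999) showed that the simple slice sampler is governed by a single function $Q$, which records the sizes of the level sets of the density. They also gave sufficient conditions for geometric ergodicity of two kinds of product slice sampler, and called for a better understanding of how several auxiliary variables act together. Mira and Tierney (2002) gave conditions for uniform ergodicity, and some guidance on factorising. Later quantitative work has concentrated on $k=1$; see Natarovskii, Rudolf and Sprungk (2021), Schär (2023), Rudolf and Schär (2024), Power *et al.* (2024) and Hasenpflug (2026).

Extra auxiliary variables are usually regarded as a price paid for ease of implementation. For instance, Neal (2003) argued that one variable for each of $n$ observations leads to a convergence time of order $n$. We know of no earlier attempt to find the best possible performance with $k$ variables, nor of any example in which they produce geometric ergodicity when a single variable does not.

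In Section 2, we define the optimal relaxation time $\tau_k^*$. In Section 3, we bound it below by the relaxation time $\theta_k$ of a one-dimensional chain which depends only on $Q$. The number $\theta_k$ is also the relaxation time of a different algorithm, the *monomial gamma sampler* of Zhang *et al.* (2016), which uses one slice with non-uniform weights.

Sections 4 and 5 contain the main work. There we construct factorisations which nearly attain the lower bound, and conclude (Theorem 6) that

$$\theta_k\ \le\ \tau_k^*\ \le\ \theta_k+C_k\,\theta_k^{26/27}.$$

The constant depends on $k$ alone, and nothing is assumed about the density.

In Section 6, we deduce that a gain of nearly $k$ over a slow simple slice sampler is always available, and that $k$ is the exact asymptotic gain for log-concave targets. Finally, in Section 7, we give a necessary and sufficient condition for some factorisation into $k$ factors to be geometrically ergodic. This condition becomes strictly weaker each time $k$ increases.

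## 2. Factorisations: definitions and preliminaries.

Let $\pi=f_0f$, where $f_0,f:\mathbf R^d\to[0,\infty)$ are measurable and $0<\int\pi<\infty$. Let $\nu_\pi$ be the probability measure with density proportional to $\pi$. The reference density $f_0$ is fixed throughout, the usual choice being $f_0\equiv1$.

A *$k$-factorisation* is a representation $f=f_1\cdots f_k$ with measurable $f_i:\mathbf R^d\to[0,\infty)$. From a state $x$, the corresponding sampler draws independent variables $Y_i\sim\mathcal U(0,f_i(x))$. It then draws the next state from the density proportional to $f_0$ on the set $\{x';\ f_i(x')\ge Y_i\text{ for all }i\}$.

For random elements $A$ and $B$, let $\tau(A,B)$ be the least $\tau\in[1,\infty]$ such that

$$\operatorname{Var}g(A)\ \le\ \tau\,\mathbf E\big(g(A)-h(B)\big)^2\tag{2.1}$$

for all bounded measurable $g$ and $h$. Then $1-1/\tau(A,B)$ is the square of the maximal correlation of $A$ and $B$. We shall use the following standard properties.

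(a) $\tau(A,B)=\tau(B,A)$. Consequently $\tau(A,B)-1$ is the least constant $\beta$ for which $\operatorname{Var}\mathbf E[h(B)|A]\le\beta\,\mathbf E\operatorname{Var}[h(B)|A]$ for all bounded $h$.

(b) Replacing $A$ or $B$ by a function of itself does not increase $\tau$.

(c) If $A'$ and $B$ are conditionally independent given $A$, then $\tau((A,A'),B)=\tau(A,B)$.

(d) For independent pairs $(A_i,B_i)$, $1\le i\le k$, we have $\tau((A_i)_i,(B_i)_i)=\max_i\tau(A_i,B_i)$ (Witsenhausen, 1975).

Let $X\sim\nu_\pi$, and let $Y=(Y_1,\ldots,Y_k)$ be drawn from $X$ as above. The slice sampler is the $X$-chain of the two-block Gibbs sampler for $(X,Y)$. Its transition operator is therefore self-adjoint and positive, and its *relaxation time*, the reciprocal of its spectral gap, equals $\tau(X,Y)$ (cf. Liu, Wong and Kong, 1994). The chain is reversible, irreducible and aperiodic, so it is geometrically ergodic if and only if this time is finite (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

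Our object of study is

$$\tau_k^*=\inf\{\tau(X,Y);\ f_1,\ldots,f_k\text{ is a $k$-factorisation of }f\}.$$

## 3. Reduction to a problem about energies.

Let $U=-\log f(X)$ be the *energy*, and let $\mu$ be its law. Note that $\mu$ is determined by the function $Q(y)=\int_{\{f>y\}}f_0$. Let $Z_1,Z_2,\ldots$ be independent $\mathbf{Exp}(1)$ variables, independent of $X$, and write $Z=(Z_1,\ldots,Z_k)$. We define

$$S_k=U+Z_1+\cdots+Z_k,\qquad\theta_k=\tau(U,S_k).$$

Given a factorisation, let $V_i=-\log f_i(X)$. We may take $-\log Y_i=V_i+Z_i$, so by (c) the relaxation time is $\tau(V,V+Z)$. In particular, $\theta_1=\tau_1^*$ is the relaxation time of the simple slice sampler.

**Proposition 1.** *For every $k$, we have $\tau_k^*\ge\theta_k$.*

**Proof.** The coordinates of $V$ sum to $U$, and those of $V+Z$ sum to $S_k$. Now apply (b). ∎

For the converse, it is convenient that $V$ need not be a function of $X$. The following is proved in the appendix.

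**Proposition 2.** *The number $\tau_k^*$ is the infimum of $\tau(V,V+Z)$ over all random vectors $V$ in $\mathbf R^k$, independent of $Z$, such that $V_1+\cdots+V_k$ has law $\mu$.*

**Remarks.**

1. The Gibbs sampler for $(X,S_k)$ updates $x$ from the density proportional to $f_0(x)(S_k+\log f(x))^{k-1}$ on the slice $\{f>e^{-S_k}\}$. This is the monomial gamma sampler with parameter $k$. By (c), its relaxation time is $\theta_k$.

2. Let $\mathbb H=\{y\in\mathbf R^k;\ \sum_i y_i=0\}$, and call the orthogonal projection of a vector onto $\mathbb H$ its *shape*. If the shape of $V$ could be uniform on all of $\mathbb H$, then $V+Z$ would reveal no more about $U$ than $S_k$ does. The difficulty is that the sampler must also forget the shape. If $\mu$ has long gaps, the shape has to be spread over a region far too large to be explored by a random walk in time $\theta_k$. The next two sections resolve this conflict.

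## 4. Cutting the energy axis.

In this section and the next, we fix $k\ge2$ and assume that $\theta_k<\infty$. The letter $C$ denotes constants depending only on $k$. Let $\tau=\max(\theta_k,\tau_0)$, where $\tau_0$ is a sufficiently large constant depending only on $k$, and set

$$\epsilon=\tau^{-1/27},\qquad\ell=\epsilon^{-1},\qquad M=\epsilon^{-4},\qquad L=\epsilon^{-6},\qquad\sigma=\epsilon^{-13}.$$

Let $R=Z_1+\cdots+Z_k$, with density $q(r)=r^{k-1}e^{-r}\mathbf 1_{r>0}/(k-1)!$, and let $S=U+R$. The probability $\eta=\mathbf P(R>\ell)$ is exponentially small in $1/\epsilon$, so we may assume that $\tau\eta\le\epsilon^2$. For all bounded $G$ and $H$ we have

$$\operatorname{Var}G(U)\le\tau\,\mathbf E\big(G(U)-H(S)\big)^2.\tag{4.1}$$

Our aim is to split (4.1) into separate inequalities on intervals. We shall repeatedly use the bound $(\alpha+\beta)^2\le(1+\epsilon)\alpha^2+(2/\epsilon)\beta^2$.

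Write $p(A,s)=\int_Aq(s-u)\,\mu(du)$, and abbreviate $p((-\infty,x),s)$ to $p(x,s)$. For $u<s\le t$,

$$q(s-u)=e^{t-s}\Big(\frac{s-u}{t-u}\Big)^{k-1}q(t-u),\tag{4.2}$$

and the fraction here is at most 1 and is non-increasing in $u$.

For $s\ge x+\ell$, we say that $x$ is *forgotten at $s$* if $p(x,s)\le\epsilon\,p(s-\ell,s)$, or equivalently if

$$(1-\epsilon)\,p(x,s)\le\epsilon\,p([x,s-\ell),s).\tag{4.3}$$

Otherwise $x$ is *remembered at $s$*. By (4.2), increasing $s$ multiplies $q(s-u)$ by a factor which is non-decreasing in $u$. Hence, if $x$ is forgotten at $s$, then every $x'\le x$ is forgotten at every $s'\ge s$.

**Lemma 3.** *Suppose that $x$ is remembered at $x+2L$. Then there are numbers $a$, $c=a+M$ and $t$, with $x\le a<c\le x+L$, $\ x+2L\le t\le x+4L$ and $p(a,t)>0$, such that the following hold for*

$$\rho(s)=e^{t-s}\Big(\frac{s-a}{t-a}\Big)^{k-1}p(a,t).$$

*(i) $\rho(s)\le p(a,s)$ for $c<s\le t$.*

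*(ii) $p(c,s)\le(1+C\epsilon)\rho(s)$ for $t-M<s\le t$.*

*(iii) $p([s-\ell,\infty),s)\le4\epsilon^2\rho(s)$ for $c<s\le t-M$.*

*(iv) Either $c$ is forgotten at every $s>t$, or else $t=x+4L$ and $x+L$ is remembered at $x+3L$.*

*(v) $\mu([c,\infty))\le\epsilon$.*

**Proof.** Let $s_0=x+2L$, so that

$$p(s_0-\ell,s_0)<p(x,s_0)/\epsilon.\tag{4.4}$$

In particular $\mu((-\infty,x))>0$. The interval $[x,x+L)$ contains at least $\epsilon^{-2}/2$ disjoint intervals of length $M$. By (4.4), one of them, say $[a,c)$, satisfies $p([a,c),s_0)\le2\epsilon\,p(a,s_0)$.

Since $c\ge x$, the point $c$ is remembered at $s_0$. Let $t$ be the supremum of those $s\in[s_0,x+4L]$ at which $c$ is remembered. Then (iv) follows from the monotonicity noted above.

For $u<c$ we have $1\le(t-u)/(s_0-u)\le3$, so (4.2) gives $p([a,c),t)\le2\cdot3^{k-1}\epsilon\,p(a,t)$. Also, $c$ is remembered at $s_0$ and throughout $[s_0,t)$, and both $p(c,s)$ and $p(s-\ell,s)$ are left-continuous in $s$. Therefore

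$$p(c,t)\le(1+C\epsilon)\,p(a,t),\qquad p(t-\ell,t)\le p(c,t)/\epsilon\le2p(a,t)/\epsilon.\tag{4.5}$$

Statement (i) is immediate from (4.2). For (ii), combine (4.5) with the bounds $p(c,s)\le e^{t-s}p(c,t)$ and $(s-a)/(t-a)\ge1-M/L$.

For (iii), note that if $s-\ell\le u<s$, then $u<t-\ell$ and $(s-u)/(t-u)\le\ell/(t-s)$. Thus (4.2) and (4.5) give

$$p([s-\ell,\infty),s)\le\frac2\epsilon\,e^{t-s}\Big(\frac\ell{t-s}\Big)^{k-1}p(a,t)=\frac2\epsilon\Big(\frac\ell{t-s}+\frac\ell{s-a}\Big)^{k-1}\rho(s).$$

The last bracket is at most $2\ell/M=2\epsilon^3$. Since $k\ge2$, this proves (iii).

For (v), let $b=s_0-\ell$ and $m=\mu((-\infty,c))>0$. Since $q$ decreases on $[\ell,\infty)$ and $c\ge x+M$, inequality (4.4) gives $q(2L-M)\,\mu([c,b))\le q(2L)\,m/\epsilon$. Hence $\mu([c,b))\le Ce^{-M}m/\epsilon$. Taking $G=\mathbf 1_{[c,\infty)}$ and $H=\mathbf 1_{(b,\infty)}$ in (4.1), and using $b-c\ge\ell$, we obtain

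$$m(1-m)\le\tau\big(\mu([c,b))+\eta m\big)\le\epsilon m,$$

as required. ∎

For each grid point $x\in L\mathbf Z$ which is remembered at $x+2L$, we choose one triple $(a,c,t)$ as in the lemma, and call $c$ a *cut*. Distinct cuts are at least $M$ apart, and by (v) they are bounded below. We list them as $c_1<c_2<\cdots$, with associated $a_j$, $t_j$ and $\rho_j$. We set $c_0=t_0=-\infty$. If the list is finite or empty, we take the next $c_j$ to be $+\infty$.

The intervals $I_0=(-\infty,c_1)$ and $I_j=[c_j,c_{j+1})$ partition $\mathbf R$. Define the events

$$A_j=\{U\in I_j,\ R\le5L,\ S<c_{j+1}+\ell\},$$

and, for $j\ge1$, the weights

$$w_j(s)=\mathbf 1_{\{c_j<s<c_{j+1}+\ell\}}\big(8\epsilon\,\mathbf 1_{\{s\le t_j-M\}}+\mathbf 1_{\{t_j-M<s\le t_j\}}\big).$$

We interpret $w_0\rho_0$ as zero.

**Proposition 4.** *Let $G$ and $H$ be bounded, and let $j\ge0$. If $j=0$, assume that $\mathbf E[G(U);U\in I_0]=0$. Then*

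$$\mathbf E[G(U)^2;U\in I_j]\le(1+C\epsilon)\,\tau\Big(\mathbf E\big[(G(U)-H(S))^2;A_j\big]+\int w_j(s)\rho_j(s)H(s)^2\,ds\Big).$$

**Proof.** We drop the index $j$, and use primes for the index $j+1$. Call the left side $\mathcal N$, and call the two terms in the large bracket $\mathcal D$ and $\mathcal K$. Write $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ comes from the weight $8\epsilon$ and $\mathcal K_1$ from the weight 1. Set

$$J=(t-M,\ c'+\ell),\qquad z(s)=\max(c,\ s-5L).$$

Note that $z(s)=c$ for $s\le t$.

We claim that $z(s)$ is forgotten at $s$ whenever $t<s<c'+\ell$. Suppose first that $z(s)=c$. In the second alternative of Lemma 3(iv), the next grid point produces a cut, so that $c'+\ell<t$ and there is no such $s$. The first alternative gives the claim.

Suppose instead that $z(s)=s-5L>c$, and take a grid point $y\in[s-5L,s-4L)$. A cut produced by $y$ would lie strictly between $c$ and $c'$. Hence $y$ is forgotten at $y+2L$, and the claim follows by monotonicity.

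By (4.3), we therefore have

$$p(z(s),s)\le2\epsilon\,p([z(s),s-\ell),s),\qquad t<s<c'+\ell.\tag{4.6}$$

Furthermore, since $R$ is independent of $U$,

$$\mathcal B\equiv\int_Jp([z(s),s-\ell),s)H(s)^2\,ds\ \le\ \mathbf E[H(S)^2;A,\ R>\ell]\ \le\ 2\mathcal D+2\eta\mathcal N.\tag{4.7}$$

We shall apply (4.1) to $G\mathbf 1_I$ and $H\mathbf 1_J$. Let $\Delta=(G\mathbf 1_I)(U)-(H\mathbf 1_J)(S)$. We bound the contributions of four events to $\mathbf E\Delta^2$.

(1) *The event $S\notin J$.* Here $\Delta^2=G(U)^2\mathbf 1_I(U)$. The part with $R>\ell$ contributes at most $\eta\mathcal N$. If $U\in I$ and $R\le\ell$, then $A$ holds and $c<S\le t-M$. On this part we use $G^2\le(1+\epsilon)(G-H)^2+(2/\epsilon)H^2$ and Lemma 3(iii). The total is at most

$$\eta\mathcal N+(1+\epsilon)\,\mathbf E[(G(U)-H(S))^2;A,\ S\notin J]+\mathcal K_0.$$

(2) *The event $S\in J$, $z(S)\le U<c'$.* This contributes at most $\mathbf E[(G(U)-H(S))^2;A,\ S\in J]$.

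(3) *The event $S\in J$, $U<z(S)$.* If $S\le t$, then $U<c$ and $\Delta^2=H(S)^2$. By Lemma 3(ii), this part contributes at most $(1+C\epsilon)\mathcal K_1$. If $S>t$, we use $\Delta^2\le2G(U)^2\mathbf 1_I(U)+2H(S)^2$, and note that $U\in I$ forces $R>5L$. By (4.6), this part contributes at most $2\eta\mathcal N+4\epsilon\mathcal B$.

(4) *The event $S\in J$, $U\ge c'$.* Here $c'<S<c'+\ell$ and $\Delta^2=H(S)^2$. For $s$ in this range, parts (iii) and (i) of Lemma 3, applied to the cut $c'$, give

$$p([c',\infty),s)\le4\epsilon^2p(a',s)\le4\epsilon^2p(s-\ell,s).$$

We split $p(s-\ell,s)$ at $z(s)$, and use Lemma 3(ii) and (4.6) again. The contribution is at most $C\epsilon^2(\mathcal K_1+\mathcal B)$.

Adding these bounds and using (4.7), we find that

$$\mathbf E\Delta^2\le(1+C\epsilon)(\mathcal D+\mathcal K)+C\eta\mathcal N.$$

On the other hand, $\operatorname{Var}(G\mathbf 1_I)(U)\ge(1-\epsilon)\mathcal N$. For $j=0$ this holds by hypothesis, and for $j\ge1$ it follows from Lemma 3(v) and the Cauchy-Schwarz inequality. Since $\tau\eta\le\epsilon^2$, the result follows from (4.1). ∎

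## 5. Nearly optimal factorisations.

From now on $(u,y)$ denotes the point of $\mathbf R^k$ with coordinate sum $u$ and shape $y\in\mathbb H$. The vector $Z/R$ is uniform on the simplex and independent of $R$. Thus $Z=(R,RD)$, where $D$ is independent of $R$, $\ \mathbf ED=0$ and $|D|\le1$.

Let $\xi$ be a centred Gaussian vector in $\mathbb H$ with covariance $\sigma^2I$, independent of everything else. We need three simple facts about it.

**Lemma 5.** *Let $\varphi$ be a bounded measurable function on $\mathbb H$.*

*(i) For $y\in\mathbb H$, we have $(\mathbf E\varphi(\xi))^2\le e^{|y|^2/\sigma^2}\,\mathbf E\varphi(\xi+y)^2$.*

*(ii) If $\zeta$ is a random vector in $\mathbb H$, independent of $\xi$, with mean zero and $|\zeta|\le r\le\sigma$, then*

$$\big(\mathbf E\varphi(\xi+\zeta)-\mathbf E\varphi(\xi)\big)^2\le2(r/\sigma)^4\,\mathbf E\varphi(\xi+\zeta)^2.$$

*(iii) $\tau(\xi,\xi+Z)\le C\sigma^2$.*

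**Proof.** The density of the law of $\xi$ with respect to that of $\xi+y$ has second moment $e^{|y|^2/\sigma^2}$. So (i) is the Cauchy-Schwarz inequality.

For (ii), the density of the law of $\xi+\zeta$ with respect to that of $\xi$ is

$$\Psi(y)=\mathbf E\exp\big(\langle y,\zeta\rangle/\sigma^2-|\zeta|^2/2\sigma^2\big),$$

and $\Psi\ge1/2$ by Jensen's inequality. Let $\zeta'$ be an independent copy of $\zeta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbf E(\Psi(\xi)-1)^2=\mathbf Ee^{\langle\zeta,\zeta'\rangle/\sigma^2}-1\le(r/\sigma)^4.$$

Hence the left side of (ii) is at most $(r/\sigma)^4\mathbf E\varphi(\xi)^2\le2(r/\sigma)^4\mathbf E\varphi(\xi+\zeta)^2$.

For (iii), fix a smooth probability density $\psi$ with compact support in $(0,1)^k$. Given bounded $g$ and $h$, let

$$\tilde g(y)=\int h(y+z)\psi(z)\,dz,\qquad\delta(y)=\mathbf E\big(h(y+Z)-g(y)\big)^2.$$

For $y\in\mathbb H$ we have $\nabla\tilde g(y)=-\int(h(y+z)-g(y))\nabla\psi(z)\,dz$. Both $\psi$ and $|\nabla\psi|$ are bounded by $C$ times the density of $Z$. Therefore $(\tilde g-g)^2+|\nabla\tilde g|^2\le C\delta$ on $\mathbb H$. The Gaussian Poincaré inequality $\operatorname{Var}\tilde g(\xi)\le\sigma^2\mathbf E|\nabla\tilde g(\xi)|^2$ now gives $\operatorname{Var}g(\xi)\le C\sigma^2\,\mathbf E\delta(\xi)$. ∎

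We can now prove our main result. The shape of $V$ will be a sum $\Lambda+\xi$. The part $\xi$ is small enough to be forgotten by diffusion. The part $\Lambda$ may be enormous, but on $I_j$ it imitates the shape of an auxiliary vector generated from a lower energy. This allows the sampler to discard it by leaving $I_j$ downwards.

**Theorem 6.** *For each $k$ there is a constant $C_k$ such that, for every $d$ and every density $\pi=f_0f$ on $\mathbf R^d$,*

$$\theta_k\ \le\ \tau_k^*\ \le\ \theta_k+C_k\,\theta_k^{26/27}.$$

**Proof.** The first inequality is Proposition 1. For the second, we may assume that $k\ge2$ and $\theta_k<\infty$.

*The construction.* We define probability measures $\lambda_j$ on $\mathbb H$, and let $\Lambda$ have conditional law $\lambda_j$ given $U=u\in I_j$. The pair $(U,\Lambda)$ is independent of $(\xi,Z)$. We take $\lambda_0$ to be the point mass at 0. For $j\ge1$, we define $\lambda_j$ by

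$$\int\varphi\,d\lambda_j=\frac{\mathbf E\big[q(t_j-U)\,\varphi(\Lambda+(t_j-U)D);\ U<a_j\big]}{p(a_j,t_j)}.\tag{5.1}$$

This is a valid recursion, because the right side involves only $\lambda_0,\ldots,\lambda_{j-1}$. Let

$$V=(U,\ \Lambda+\xi),\qquad T=V+Z=(S,\ \Lambda+\xi+RD).$$

We shall show that $\tau(V,T)\le(1+C\epsilon)\tau$. Since $\epsilon\tau=\tau^{26/27}$, the theorem then follows from Proposition 2. The case $\theta_k<\tau_0$ is covered by enlarging $C_k$, as $\theta_k\ge1$.

Let $g$ and $h$ be bounded functions on $\mathbf R^k$, and set

$$\mathcal E=\mathbf E(g(V)-h(T))^2,\qquad\bar g(u,y)=\mathbf Eg(u,y+\xi),\qquad\bar h(s,y)=\mathbf Eh(s,y+\xi).$$

Subtracting one constant from both $g$ and $h$, we may assume that $\mathbf E[\bar g(U,0);U\in I_0]=0$. Applying Lemma 5(iii) conditionally on $(U,\Lambda)$ gives

$$\mathbf E\big(g(V)-\bar g(U,\Lambda)\big)^2\le C\sigma^2\mathcal E=C\epsilon\tau\mathcal E.\tag{5.2}$$

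Next, apply Proposition 4 to $\bar g(\cdot,y)$ and $\bar h(\cdot,y)$, integrate against $\lambda_j(dy)$, and sum over $j$. With $A=\bigcup_jA_j$, we obtain

$$\mathbf E\bar g(U,\Lambda)^2\le(1+C\epsilon)\,\tau\,(\Sigma_1+\Sigma_2),\tag{5.3}$$

where

$$\Sigma_1=\mathbf E\big[(\bar g(U,\Lambda)-\bar h(S,\Lambda))^2;A\big],\qquad\Sigma_2=\sum_{j\ge1}\iint w_j(s)\rho_j(s)\bar h(s,y)^2\,\lambda_j(dy)\,ds.$$

*The term $\Sigma_1$.* Condition on $(U,\Lambda,R)=(u,y,r)$, where $r\le5L$. Let $m$, $\delta$ and $v$ be the conditional means of $h(T)$, $(g(V)-h(T))^2$ and $(g(V)-\bar g(u,y))^2$ respectively. By Jensen's inequality, $(\bar g(u,y)-m)^2\le\delta$. Lemma 5(ii), with $\zeta=rD$ and $\varphi=h(u+r,y+\cdot)-\bar g(u,y)$, gives

$$(m-\bar h(u+r,y))^2\le2(5L/\sigma)^4(2\delta+2v)\le C\epsilon^{28}(\delta+v).$$

Hence

$$(\bar g(u,y)-\bar h(u+r,y))^2\le(1+\epsilon)\delta+C\epsilon^{27}(\delta+v).$$

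We integrate over $A$, which is determined by $(U,R)$. Using (5.2) and $\epsilon^{27}\tau=1$, we get

$$\Sigma_1\le\mathbf E[(g(V)-h(T))^2;A]+C\epsilon\mathcal E.\tag{5.4}$$

*The term $\Sigma_2$.* Fix $j\ge1$ and $c_j<s\le t_j$. By (5.1), (4.2) and the definition of $\rho_j$,

$$\begin{aligned}\rho_j(s)\int\bar h(s,y)^2\lambda_j(dy)&\le\mathbf E\big[q(s-U)\,\bar h(s,\Lambda+(t_j-U)D)^2;\ U<a_j\big]\\&\le(1+\epsilon)\,\mathbf E\big[q(s-U)\,h(s,\Lambda+\xi+(s-U)D)^2;\ U<a_j\big].\end{aligned}$$

The second inequality is Lemma 5(i), applied conditionally on $(U,\Lambda,D)$ with the shift $(s-t_j)D$, whose length is at most $4L$. Multiplying by $w_j(s)$, integrating over $s$ and summing over $j$, we obtain

$$\Sigma_2\le(1+\epsilon)\,\mathbf E[Wh(T)^2],\qquad W=\sum_{j\ge1}w_j(S)\mathbf 1_{\{U<a_j\}}.$$

The variable $W$ satisfies

$$W+\mathbf 1_A\le1+16\epsilon,\qquad W\le2\cdot\mathbf 1_{\{R>\ell\}}.\tag{5.5}$$

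Indeed, the cuts are at least $M$ apart, so at most two of the $w_j(S)$ are non-zero. The equality $w_j(S)=1$ requires $c_j+\ell<S<c_{j+1}+\ell$, which holds for at most one $j$. If also $U<a_j$, then $U\in I_i$ for some $i<j$ and $S>c_{i+1}+\ell$, so $A$ fails. This proves the first inequality. The second follows because $W>0$ implies $R>c_j-a_j=M$ for some $j$.

Now $h(T)^2\le(1+\epsilon)(g(V)-h(T))^2+(2/\epsilon)g(V)^2$, and $R$ is independent of $V$. Therefore

$$\Sigma_2\le(1+C\epsilon)\,\mathbf E[W(g(V)-h(T))^2]+C(\eta/\epsilon)\,\mathbf Eg(V)^2.\tag{5.6}$$

*Conclusion.* Combining (5.3)–(5.6), and using $\tau\eta\le\epsilon^2$, gives

$$\mathbf E\bar g(U,\Lambda)^2\le(1+C\epsilon)\tau\mathcal E+C\epsilon\,\mathbf Eg(V)^2.$$

Since $\bar g(U,\Lambda)=\mathbf E[g(V)|U,\Lambda]$, adding (5.2) gives a bound of the same form for $\mathbf Eg(V)^2$. Absorbing the last term, we conclude that $\operatorname{Var}g(V)\le\mathbf Eg(V)^2\le(1+C\epsilon)\tau\mathcal E$. ∎

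## 6. The gain over the simple slice sampler.

By Theorem 6, comparing $\tau_k^*$ with $\tau_1^*$ is a one-dimensional problem. For a real random variable $A$, let $\kappa(A)$ be its Poincaré constant, i.e. the least $\kappa$ with $\operatorname{Var}\varphi(A)\le\kappa\,\mathbf E\varphi'(A)^2$ for all bounded Lipschitz $\varphi$.

We shall use two classical inequalities. If $\Gamma_b$ has the $\mathbf{Gamma}(b,1)$ law, $b>0$, then

$$\operatorname{Var}\varphi(\Gamma_b)\le\mathbf E[\Gamma_b\varphi'(\Gamma_b)^2]=b\,\mathbf E\varphi'(\Gamma_{b+1})^2,\qquad\mathbf E(\varphi(Z_1)-\varphi(0))^2\le4\,\mathbf E\varphi'(Z_1)^2.\tag{6.1}$$

The first expresses the spectral gap of the Laguerre operator (see Bakry, Gentil and Ledoux, 2014). The second is Hardy's inequality, and follows from an integration by parts.

We also need an identity. For bounded $h$, the function $g(u)=\mathbf Eh(u+Z_1)$ is bounded and Lipschitz, and $h=g-g'$ almost everywhere. Thus $h^2=g^2-(g^2)'+(g')^2$, and integrating by parts gives

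$$\operatorname{Var}h(u+Z_1)=\mathbf Eg'(u+Z_1)^2.\tag{6.2}$$

In part (i) of the next lemma, the lower bound is analogous to the specific heat bound of Li and Sokal (1989) for the Swendsen-Wang algorithm. The upper bound uses the orthogonal decomposition argument of Dembo, Kagan and Shepp (2001).

**Lemma 7.** *For every $k\ge1$,*

*(i) $1+\operatorname{Var}(U)/k\le\theta_k\le1+(\theta_1-1)/k$;*

*(ii) $\sqrt{\theta_k}\le1+\sqrt{\kappa(S_k)}$;*

*(iii) $\sqrt{\kappa(S_{k+1})}\le2+\sqrt{k\theta_k}$.*

**Proof.** If $h$ is bounded and 1-Lipschitz, then $\operatorname{Var}h(S_k)\le\theta_k\mathbf E\operatorname{Var}[h(S_k)|U]\le k\theta_k$. Letting $h$ run through truncations of the identity gives the lower bound in (i).

For the upper bound, let $h$ be bounded, and let $h_1(s)=\mathbf Eh(s+Z_2+\cdots+Z_k)$. Given $U$, the centred functions of the separate $Z_i$ form $k$ mutually orthogonal spaces. Since $\mathbf E[h(S_k)|U,Z_i]=h_1(U+Z_i)$, Bessel's inequality gives

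$$\operatorname{Var}[h(S_k)|U]\ge k\operatorname{Var}[h_1(S_1)|U].$$

But $h(S_k)$ and $h_1(S_1)$ have the same conditional mean given $U$. The bound now follows from (a).

For (ii), let $g$ be as in (6.2). Conditioning also on $Z_1,\ldots,Z_{k-1}$ shows that $\mathbf E\operatorname{Var}[h(S_k)|U]\ge\mathbf Eg'(S_k)^2$. Since $h=g-g'$, the triangle inequality gives $\operatorname{Var}h(S_k)\le(\sqrt{\kappa(S_k)}+1)^2\,\mathbf Eg'(S_k)^2$.

For (iii), applying (6.1) conditionally gives

$$\operatorname{Var}\varphi(S_k)\le k\theta_k\,\mathbf E\varphi'(S_{k+1})^2,\qquad\mathbf E(\varphi(S_{k+1})-\varphi(S_k))^2\le4\,\mathbf E\varphi'(S_{k+1})^2.$$

The triangle inequality completes the proof. ∎

**Theorem 8.** *Let $\tau_1^*$ be the relaxation time of the simple slice sampler. For every density,*

$$\tau_k^*\le\frac{\tau_1^*}k+(C_k+1)(\tau_1^*)^{26/27}.$$

*If $f_0$ and $f$ are log-concave, then also*

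$$\sqrt{k\,\tau_k^*}\ \ge\ \sqrt{\tau_1^*}-3.$$

*Hence for fixed $k$, uniformly over log-concave $f_0$ and $f$ in all dimensions, $\tau_1^*/\tau_k^*\to k$ as $\tau_1^*\to\infty$.*

**Proof.** The first statement follows from Theorem 6 and Lemma 7(i).

For the second, let $p_j$ and $F_j$ be the density and distribution function of $S_j$. The joint density of $(X,S_1)$ is proportional to $f_0(x)e^{-s}\mathbf 1_{\{s>-\log f(x)\}}$, which is log-concave. Marginals of log-concave densities are log-concave (Prékopa, 1973), so $p_1$ is log-concave.

We now use the fact that adding independent noise to a log-concave variable spreads out its quantiles (Lewis and Thompson, 1981). To recall why, let $\iota=p_1\circ F_1^{-1}$ on $(0,1)$, with $\iota(0)=0$. This function is concave, since its derivative is $(\log p_1)'\circ F_1^{-1}$. By Jensen's inequality,

$$p_{k+1}(s)=\mathbf E\,\iota(F_1(s-\Gamma_k))\le\iota(F_{k+1}(s)).$$

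Thus $F_1^{-1}\circ F_{k+1}$ is 1-Lipschitz. It carries the law of $S_{k+1}$ to that of $S_1$, so $\kappa(S_1)\le\kappa(S_{k+1})$. Parts (ii) and (iii) of Lemma 7 then give $\sqrt{\theta_1}\le3+\sqrt{k\theta_k}$, and Proposition 1 finishes the proof. ∎

For some familiar densities the optimum can be found exactly.

**Example 6.1.** Let $f_0\equiv1$ and $f(x)=\exp(-\|x\|^\alpha)$, for any norm on $\mathbf R^d$ and any $\alpha>0$. Then $U\sim\mathbf{Gamma}(b,1)$ with $b=d/\alpha$, so $\tau_k^*\ge1+b/k$ by Proposition 1 and Lemma 7(i).

Conversely, let the $V_i$ be independent $\mathbf{Gamma}(b/k,1)$ variables. By (6.1), (6.2) and (a), we have $\tau(V_i,V_i+Z_i)\le1+b/k$. By (d) and Proposition 2,

$$\tau_k^*=1+\frac d{\alpha k}\qquad\text{for all }k\text{ and }d.$$

(For $k=1$, compare Natarovskii *et al.*, 2021, and Schär, 2023.) In particular, suppose that $\pi$ is standard normal and $k$ divides $d$. Then dividing the coordinates into $k$ equal blocks is optimal among all $k$-factorisations. ∎

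## 7. How many auxiliary variables are needed?

Without log-concavity, the gain from one more variable can be infinite. Define

$$Q_k(y)=\frac1{(k-1)!}\int_{\{f>y\}}\Big(\log\frac{f(x)}y\Big)^{k-1}f_0(x)\,dx,$$

so that $Q_1=Q$ and $Q_{k+1}(y)=\int_y^\infty Q_k(w)\,dw/w$. The density of $S_k$ is $p_k(s)=e^{-s}Q_k(e^{-s})/\int\pi$. As before, $F_k$ denotes its distribution function.

**Theorem 9.** *Some $k$-factorisation gives a geometrically ergodic slice sampler if and only if there is $K<\infty$ such that*

$$F_k(s)(1-F_k(s))\le Kp_k(s),\qquad s\in\mathbf R.\tag{7.1}$$

*If $f$ is bounded, this condition is equivalent to*

$$\limsup_{y\searrow0}\ \frac1{y\,Q_k(y)}\int_0^yQ_k(w)\,dw<\infty.\tag{7.2}$$

**Proof.** By Theorem 6, such a factorisation exists if and only if $\theta_k<\infty$.

Suppose that $\theta_k<\infty$. The product $\mathbf P(\Gamma_k\le r)\,\mathbf P(\Gamma_k>r)$ is at most a constant times the density of $\Gamma_k$ at $r$. Taking $h=\mathbf 1_{(s,\infty)}$, we get

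$$F_k(s)(1-F_k(s))\le\theta_k\,\mathbf E\operatorname{Var}[h(S_k)|U]\le C\theta_k\,p_k(s).$$

Conversely, suppose that (7.1) holds. Let $m$ be the median of $S_k$, and let $\varphi$ be bounded and Lipschitz with $\varphi(m)=0$. Integrating by parts on each side of $m$,

$$\int\varphi^2p_k\le2\int|\varphi\varphi'|\min(F_k,1-F_k)\le4K\int|\varphi\varphi'|\,p_k.$$

Hence $\kappa(S_k)\le16K^2$, and Lemma 7(ii) gives $\theta_k\le(1+4K)^2$.

Finally, suppose that $f\le e^{-s_*}$. Since $e^sp_k(s)$ is non-decreasing and vanishes for $s<s_*$, we have $F_k(s)\le e^{s-s_*}p_k(s)$. So (7.1) can only fail as $s\to\infty$, where it reduces to (7.2). ∎

**Theorem 10.** *Let $k\ge2$, and let $f_0=\mathbf 1_{[0,\infty)}$. There is a smooth, positive, non-increasing density on $[0,\infty)$, with all moments finite, for which some $k$-factorisation gives a geometrically ergodic sampler, but no factorisation with fewer factors does.*

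**Proof.** Let $v_n=2^{(k-1)n(n+1)/2}$ for $n\ge0$, so that $v_n=2^{(k-1)n}v_{n-1}$. Starting from the origin, lay down intervals of lengths $v_0,v_1,\ldots$, leaving a gap of length $2^{-n}$ after the $n$th. Let $f=\exp(-2^n)$ on the $n$th interval, and interpolate smoothly and monotonically across the gaps. All moments are finite, since $\log v_n=O(n^2)$.

The gaps have total length 2, and $-\log f\ge1$ on them. They therefore contribute to $p_j$ at most twice as much as the interval with $n=0$. So for $j\le k$, up to factors depending only on $k$,

$$p_j(s)\asymp e^{-s}B_j(s),\qquad B_j(s)=\sum_{i:\,2^i<s}v_i(s-2^i)^{j-1}.$$

Suppose that $j<k$. Then

$$B_j(2^n)\le2v_{n-1}2^{n(j-1)}=2v_n2^{-n(k-j)},$$

whereas $1-F_j(2^n)\ge v_n\exp(-2^n)/\int\pi$. Hence (7.1) fails for $j$ factors.

Now take $j=k$, and let $2^n<s\le2^{n+1}$ with $n\ge1$. Put $b=v_n(1+s-2^n)^{k-1}$. The terms of $B_k(s)$ with $i<n$ have sum of order $v_{n-1}2^{n(k-1)}=v_n$. Thus $B_k(s)\asymp b$. To verify (7.2), it suffices to show that

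$$\int_0^\infty e^{-r}B_k(s+r)\,dr\le Cb.$$

The terms of $B_k(s+r)$ with $i\le n$ sum to at most $Cb(1+r)^{k-1}$, so they contribute at most $Cb$. With $x=2^{n+1}-s$, the remaining terms contribute

$$(k-1)!\sum_{i>n}v_ie^{s-2^i}\le Cv_{n+1}e^{-x}\le Cv_n2^{n(k-1)}e^{-x}\le Cb(1+x)^{k-1}e^{-x}\le Cb.$$

The first inequality holds because the ratio of consecutive terms tends to zero. The third uses $2^n\le(1+s-2^n)(1+x)$. The result now follows from Theorem 9. ∎

## 8. Discussion and conclusions.

The behaviour of a product slice sampler depends on the joint distribution of all its factors. We have shown that the best attainable behaviour is much simpler. Like the simple slice sampler, it depends only on $Q$, and to leading order it is that of a single one-dimensional chain.

Consequently, extra auxiliary variables need not slow a sampler down. Well chosen, $k$ of them shorten a long relaxation time by a factor of nearly $k$ or more, and each additional variable strictly enlarges the class of densities that can be sampled geometrically fast. For log-concave targets, however, no choice of factors can gain asymptotically more than a factor of $k$.

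These results count iterations, and ignore the cost of each one. The factors that we construct are discontinuous, and their slices may be hard to sample from. Theorem 6 is thus best viewed as a benchmark against which practical factorisations can be measured. We have not optimised the exponent $26/27$ or the constant $C_k$, and we do not know the true size of $\tau_k^*-\theta_k$, particularly when $k$ grows with the dimension.

## Appendix

Here we show that any random splitting of the energy can be imitated by a true factorisation.

**Proof of Proposition 2.** Every factorisation gives a vector $V$ of the stated kind. Conversely, let such a $V$ be given, and let $\delta>0$. Partition $\mathbf R$ into intervals $J_m$ of length $\delta$. Partition $\mathbb H$ into countably many Borel sets $\mathbb H_n$ of diameter at most $\delta$, and choose points $y_n\in\mathbb H_n$.

Since $\nu_\pi$ has no atoms, we can partition each set $\{x;\ -\log f(x)\in J_m\}$ into measurable sets $\Omega_{mn}$ with

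$$\nu_\pi(\Omega_{mn})=\mathbf P\big(\textstyle\sum_iV_i\in J_m,\text{ and the shape of }V\text{ lies in }\mathbb H_n\big).$$

Define $f_i=f^{1/k}\exp(-y_{n,i})$ on $\Omega_{mn}$, and $f_i=0$ where $f=0$. This is a $k$-factorisation, because the coordinates of $y_n$ sum to zero.

Let $V_i'=-\log f_i(X)$. We can couple $V$ and $V'$, independently of $Z$, so that they have the same indices $(m,n)$. Then $|V_i-V_i'|\le2\delta$ for every $i$.

Let $\tilde V$ be obtained by adding $2\delta$ to each coordinate of $V$, so that $0\le\tilde V_i-V_i'\le4\delta$. Given $(V,V')$, the density of $V'+Z$ is everywhere at least $e^{-4k\delta}$ times that of $\tilde V+Z$. Using (c), we find for all bounded $g$ and $h$ that

$$\operatorname{Var}g(V')\le\tau(V,V+Z)\,\mathbf E\big(g(V')-h(\tilde V+Z)\big)^2\le e^{4k\delta}\,\tau(V,V+Z)\,\mathbf E\big(g(V')-h(V'+Z)\big)^2.$$

Hence $\tau_k^*\le e^{4k\delta}\tau(V,V+Z)$. Letting $\delta\to0$ completes the proof. ∎
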